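# Implicit Bias in Deep Classification: The Rich Limit Can Lie a Tower of Exponentials Away

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a homogeneous classifier must be trained before gradient flow displays its asymptotic implicit bias. For a general class of homogeneous networks, including deep ReLU networks, we show that the path from the kernel regime to the rich limit is a staircase. Uniformly in the initialization scale, it consists of boundedly many plateaus near KKT points, joined by short transitions. We then show that no elementary function bounds the position of the last step. On an explicit dataset of $5k$ points with bounded integer entries, a diagonal linear network of any depth at least three is still changing its predictions when $\log(1/\text{loss})$ is a tower of exponentials of height $k-1$. This holds at every initialization scale $\alpha\ge1$. It answers negatively the question of Moroshko et al. of whether super-linear training accuracy suffices to reach the rich limit. At depth two, a single exponential suffices.

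## 1 Introduction

Two limits organize much of the theory of implicit bias. At large initialization, a network trains like a kernel machine [Jacot et al., 2018; Chizat et al., 2019]. At vanishing classification loss, a homogeneous network converges in direction to a KKT point of a max-margin problem in parameter space [Lyu and Li, 2020; Ji and Telgarsky, 2020]. The second, "rich", limit accounts for sparsity and feature selection, but it describes a trained network only if training comes close to it. How much training this takes is therefore a basic question [Vardi, 2023].

Moroshko et al. [2020] posed the question in terms of the **initialization scale** $\alpha$ and the **training accuracy** $\tilde\gamma=\log(1/\epsilon)$, where $\epsilon$ is the loss. For diagonal linear networks of depth $D$, they showed that the kernel regime ends at $\tilde\gamma\asymp\alpha^D$. Beyond that point their results require stable support vectors. They suggested that any super-linear accuracy $\tilde\gamma\gg\alpha^D$ might reach the rich limit, or at least a stationary point of the max-margin problem. Their analysis also indicated that depth reduces the accuracy needed.

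The known rates are consistent with such a picture. Linear predictors have a margin gap of order $1/\tilde\gamma$ [Soudry et al., 2018]. Two-layer models with frozen neuron directions obey mirror descent bounds [Chizat and Bach, 2020]. With weight decay, smooth homogeneous networks pass sharply from the kernel solution to a KKT point [Lyu et al., 2024].

We show that the picture with two regimes is incomplete, and describe what replaces it.

- For homogeneous networks in general, the range $\tilde\gamma\gtrsim\alpha^D$ splits into boundedly many plateaus near KKT points. Between two plateaus, $\tilde\gamma$ grows by at most a constant factor. The bounds do not depend on $\alpha$, and no stability condition is needed (Theorem 3).
- Our main result is that **each plateau can be exponentially longer, in $\tilde\gamma$, than the one before** (Theorem 4). This happens in the model of Moroshko et al., with their initialization, at every depth $D\ge3$. Table 1 shows the resulting phases. Even reaching 90% of the optimal margin can take a tower whose height is linear in the dimension (Corollary 5).
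- In the one-sided diagonal network, the tower occurs with probability one under random initialization from a box whose width does not depend on the dimension (Theorem 6). In diagonal networks of depth two, the margin is always maximized within one exponential (Proposition 7).

| Training accuracy | Predictor |
|---|---|
| $1\ll\tilde\gamma\ll\alpha^D$ | kernel ($\ell_2$) max-margin solution |
| $\alpha^D\ll\tilde\gamma\ll A_1\asymp\alpha^{D(2D-2)/(D-2)}$ | uses all $2k$ features |
| $A_j\ll\tilde\gamma\ll A_{j+1}=e^{\Theta(A_j)}$ | uses $2k-j$ features |
| $\tilde\gamma\gg A_k$ | rich limit, uses $k$ features |

*Table 1: Phases of a depth-$D$ diagonal linear network, $D\ge3$, on the dataset $\mathcal S_k$.*

**Notation.** We write $\exp^{(j)}$ for the $j$-fold iterate of $\exp$, with $\exp^{(0)}$ the identity. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Powers of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

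## 2 Kernel and rich regimes in homogeneous networks

Let $f_n(u)=y_nf(u,x_n)$, for $n\le N$, be the margins of a model with parameters $u$. We assume that each $f_n$ is locally Lipschitz, semialgebraic and positively $D$-homogeneous. Bias-free ReLU networks with $D$ layers satisfy these assumptions. Let

$$\mathcal L(u)=\frac1N\sum_n\ell(f_n(u)),\qquad \tilde\gamma(t)=-\log\mathcal L(u(t)),$$

where $\ell(v)=e^{-v}$ unless stated otherwise. A gradient flow trajectory is a locally absolutely continuous curve on $[0,\infty)$ such that, almost everywhere,

$$\dot u\in-\frac1N\sum_n\ell'(f_n(u))\,\partial f_n(u).$$

Here $\partial$ is the Clarke subdifferential.

**Rich regime.** A unit vector $\vartheta$ has margin $\gamma(\vartheta)=\min_nf_n(\vartheta)$. It is a *KKT direction* if $\gamma(\vartheta)>0$ and $\vartheta\in\sum_n\lambda_n\partial f_n(\vartheta)$ for some $\lambda\ge0$ supported on the indices that attain the minimum.

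**Theorem 1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *If $\mathcal L<1/N$ at some time, then $\mathcal L\to0$ and $u/\|u\|$ converges to a KKT direction.*

Schechtman and Schreuder [2025] characterize the limit points of stochastic subgradient descent in the same terms. These results concern the end of one trajectory, and do not say at what accuracy that end is approached.

**Kernel regime.** To start in the kernel regime, one takes $u(0)=\alpha u_0$ with $\alpha$ large and $u_0$ as follows.

**Condition 2.** *The point $u_0$ is nonzero, each $f_n$ is $C^1$ near $u_0$ and vanishes at $u_0$, and the tangent features are separable.*

The tangent kernel SVM is then

$$h^\star=\operatorname{argmin}\{\|h\|:\ \langle\nabla f_n(u_0),h\rangle\ge1\text{ for all }n\}.$$

## 3 Diagonal linear networks and a chain of feature pairs

The depth-$D$ diagonal linear network [Woodworth et al., 2020; Moroshko et al., 2020] is

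$$f(u,x)=\langle w,x\rangle,\qquad w=u_+^D-u_-^D,\qquad u_\pm(0)=\alpha\mathbf 1. \tag{1}$$

Its rich limit is associated with the normalized margin

$$\gamma_{2/D}(w)=\frac{\min_ny_n\langle w,x_n\rangle}{\|w\|_{2/D}},$$

whose maximum we denote by $\gamma^\star_{2/D}$. We also consider the *one-sided* network $w=u^D$.

**The dataset.** Let $d=2k$. Write $a_j=e_{2j-1}$ and $b_j=e_{2j}$ for the standard basis vectors, and put $a_0=b_0=0$. Set $K=4000$ and $s_j=K(a_j+b_j)$. For each $j\le k$, the dataset $\mathcal S_k$ contains the following five points, multiplied by a fixed integer $\Lambda$:

$$\underbrace{s_j+2a_j+b_j,\quad s_j+a_j+2b_j}_{\text{clamps}},\qquad \underbrace{s_j+36a_{j-1},\quad s_j+36b_{j-1}}_{\text{triggers}},\qquad\underbrace{s_j+3a_j+2b_j}_{\text{seed}}.$$

All labels are $+1$. Negating a point together with its label changes nothing, so the classes can also be balanced. Each point has at most three nonzero entries, and the dataset depends on neither $D$ nor $\alpha$.

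**The mechanism.** At depth $D\ge3$, two interchangeable features compete until one of them stops growing. An initial difference $\delta$ decides the competition at an accuracy polynomial in $1/\delta$. In $\mathcal S_k$, the seed creates such a difference within pair $j$.

While pair $j-1$ is undecided, the clamps carry most of the gradient on pair $j$ and pull its two weights together. The loss is stiff in this direction, so the difference decays like $e^{-c\tilde\gamma}$. Suppose pair $j-1$ is decided at accuracy $A$. A trigger then replaces the clamps, and pair $j$ is released with a difference of $e^{-\Theta(A)}$. Its own competition therefore lasts until accuracy $e^{\Theta(A)}$.

Contraction followed by late escape is familiar as delayed loss of stability [Neishtadt, 1987]. Du et al. [2017] chained saddle points in a purpose-built objective so that each escape takes a constant factor longer than the last. Saddle-to-saddle dynamics also arise in diagonal regression at small initialization [Pesme and Flammarion, 2023]. In our chain each link exponentiates the delay, because the contraction is exponential in $\tilde\gamma$ while the instability is only polynomial.

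## 4 Theoretical Analysis: From the Kernel Regime to the Rich Limit

**The staircase.** We begin with the structure that all the networks of Section 2 share.

**Theorem 3.** *Assume Condition 2. The margin takes a finite number $M$ of values on KKT directions. For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all $\alpha\ge C_\delta$, every trajectory from $\alpha u_0$ has $\tilde\gamma\to\infty$ and satisfies the following.*

*(a) If $C_\delta\le\tilde\gamma\le c_\delta\alpha^D$, then $\|\alpha^{D-1}(u-\alpha u_0)/\tilde\gamma-h^\star\|\le\delta$.*

*(b) The range $\tilde\gamma\ge c_\delta\alpha^D$ is a union of intervals: at most $M$ plateaus and at most $M$ transitions. On each plateau, $u/\|u\|$ stays within $\delta$ of a single KKT direction. The endpoints of each transition differ by a factor of at most $C_\delta$.*

*(c) The length of the whole curve $u/\|u\|$ is bounded independently of $\alpha$.*

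The proof is in Appendix F. Part (a) extends the kernel results of Moroshko et al. [2020] and Lyu et al. [2024]. Part (c) makes the finite-length theorem of Ji and Telgarsky [2020] uniform in $\alpha$, and this uniformity is what gives (b).

**The height of the steps.** Theorem 3 does not locate the later transitions. Our main theorem shows that they admit no elementary bound.

**Theorem 4.** *There are absolute constants $\Lambda\in\mathbb N$ and $c,C>0$ with the following property. Let $k\ge1$, $D\ge3$ and $\alpha\ge1$. Train the network (1) on $\mathcal S_k$ with the exponential or the logistic loss. Then $\mathcal L\to0$, and there are accuracies $A_1<\dots<A_k$ such that:*

*(a) $A_1\asymp\alpha^{D(2D-2)/(D-2)}$ and $e^{cA_j}\le A_{j+1}\le e^{CA_j}$. Moreover,*

$$A_j\ge\exp^{(j-1)}(\alpha^D).$$

*(b) For $t>0$ with $\tilde\gamma<A_j$, we have $w_{2j}\le w_{2j-1}<2w_{2j}$. Whenever $\tilde\gamma\ge C\alpha^D$,*

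$$w_{2j-1}\asymp\tilde\gamma,\qquad w_{2j}\asymp\min\{\tilde\gamma,A_j\}.$$

*(c) As $t\to\infty$, $w$ converges in direction to $a_1+\dots+a_k$.*

*All implied constants are absolute.*

In particular, the limit classifier labels the test point $a_k-2b_k$ positive. The network labels it negative at every time $t>0$ with $\tilde\gamma<\exp^{(k-1)}(\alpha^D)$. Already at $\alpha=1$, this delay is not an elementary function of the size of the dataset.

**Corollary 5.** *In the setting of Theorem 4:*

*(a) The limit direction has margin at least $0.999\,\gamma^\star_{2/D}$. However, $\gamma_{2/D}(w)\le0.85\,\gamma^\star_{2/D}$ for all $t>0$ with $\tilde\gamma\le\exp^{(\lceil k/2\rceil-1)}(\alpha^D)$.*

*(b) Fix $k$, $D$ and $j$, and stop training at accuracy $A_j$. As $\alpha\to\infty$, no limit point of the normalized predictor is stationary for the $\ell_{2/D}$ max-margin problem.*

Part (b) answers the question of Moroshko et al. A super-linear accuracy need not give even a stationary point, and neither does an accuracy that exceeds a prescribed iterated exponential of $\alpha$.

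**Random initialization.** In the one-sided network, the initialization can supply the asymmetry, and it does not have to be tuned.

**Theorem 6.** *There is an absolute constant $\eta>0$ with the following property. Let $k\ge1$, $D\ge3$ and $\alpha\ge1$. Train $w=u^D$, with either loss, on $\mathcal S_k$ with the seeds removed. Start from any*

$$u(0)\in[\alpha,(1+\eta/D)\alpha]^{2k}$$

*with distinct entries, and order each pair so that $u_{2j-1}(0)>u_{2j}(0)$. Then $\mathcal L\to0$, and Theorem 4(b), Theorem 4(c) and Corollary 5(a) hold, with accuracies that satisfy $A_{j+1}\ge e^{cA_j}$ and $A_j\ge\exp^{(j-1)}(\alpha^D)$.*

Theorem 4, Corollary 5 and Theorem 6 are proved together in Appendix D.

**Role of depth.** The restriction to $D\ge3$ is necessary. The next bound is in the spirit of the mirror descent analysis of Chizat and Bach [2020].

**Proposition 7.** *Let $D=2$ in (1). Take any separable dataset, and write $R=\max_n\|x_n\|_\infty$. Whenever $\tilde\gamma>\max\{\log N,\,2dR\alpha^2\}$,*

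$$\gamma_1(w)\ge\gamma_1^\star-\frac{RE}{\log\big(\tilde\gamma/(2dR\alpha^2)\big)}-\frac{R\log N}{\tilde\gamma},\qquad E=\log(2d)+\frac{R\log N}{(\alpha\gamma_1^\star)^2}.$$

The proof is in Appendix E. On $\mathcal S_k$, the depth-two network thus reaches 99.9% of its optimal margin by accuracy $\alpha^2e^{\mathrm{poly}(k)}$. One more layer raises the required accuracy to a tower of height about $k/2$.

## 5 Discussion

Leaving the kernel regime and reaching the rich limit are separate events. Between them, the network can rest near KKT points for so long that no feasible experiment would see it leave. A small KKT residual, or a direction that has stopped moving, therefore does not certify that the limit classifier has been found. Any elementary bound on the accuracy needed to approach the limit of Theorem 1 requires assumptions that exclude $\mathcal S_k$. Bounded integer data, an inverse-polynomial margin, smoothness and a moderate initialization are not enough.

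The lower bounds are worst-case results about gradient flow. They use tied layers and an exact symmetry among the clamps and triggers. For the two-sided model they also use the standard initialization $\alpha\mathbf 1$. We do not know whether super-linear accuracy suffices for almost every dataset, or whether a tower of height $O(d)$ suffices for all bounded integer data.

# Appendix

## A Outline

Appendix B puts the dynamics on $\mathcal S_k$ in a convenient form. Appendix C follows one pair of features through its history, and Appendix D chains the pairs together. Appendix E treats depth two, and Appendix F proves Theorem 3.

## B Preliminaries and Notation for the Proofs

We treat both diagonal models at once. Let $\sigma=1$ in the setting of Theorem 4 and $\sigma=0$ in the setting of Theorem 6. Put

$$\nu=\frac D{D-2}\in(1,3],\qquad B=\Lambda\alpha^D,\qquad\varphi=-\ell'.$$

In Appendices B–D, the constants $c,C$ and those implied by $\asymp$ are independent of $k,j,D,B,\eta$ and the initialization. We first fix $\eta$ small. We then fix $\Lambda$ large, which makes $B\ge\Lambda$ as large as needed.

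For both losses and all $v\ge0$,

$$\ell(v),\ \varphi(v),\ -\varphi'(v)\ \in\ [e^{-v}/4,\ e^{-v}]. \tag{2}$$

**Dynamics.** The flow exists for all time, since $\|u(t)-u(0)\|^2\le t\,\mathcal L(u(0))$, and its entries stay positive. Define $\theta$ by $(u_+/\alpha)^{2-D}=1-\theta$, with $u$ in place of $u_+$ when $\sigma=0$. Differentiating gives

$$\dot\theta=\frac{D(D-2)\alpha^{D-2}}N\sum_n\varphi(\langle w,x_n\rangle)\,x_n\ \ge0,$$

so $\theta\in[0,1)^d$. When $\sigma=1$, we also have $(u_-/\alpha)^{2-D}=1+\theta$. Thus, as in Moroshko et al.,

$$w=\alpha^Dh(\theta),\qquad h(\theta)=(1-\theta)^{-\nu}-\sigma(1+\theta)^{-\nu}.$$

Rescale time by a constant so that $B\dot\theta=G$, where $G=\sum_n\varphi(\langle w,x_n\rangle)x_n/\Lambda$. Write

$$X_j=\Lambda w_{2j-1},\quad Y_j=\Lambda w_{2j},\quad S_j=X_j+Y_j,\quad\Delta_j=X_j-Y_j,$$

with $X_0=Y_0=0$. Let $G_{X_j}$ and $G_{Y_j}$ be the corresponding entries of $G$. All $X_j$ and $Y_j$ are nonnegative and nondecreasing, so (2) applies to every example.

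For $X=Bh(\theta)$, set $\xi(X)=1-\theta$ and $m(X)=h'(\theta)$. Then $m$ is nondecreasing and $\xi^{-\nu-1}\le m\le6\xi^{-\nu-1}$. From the formula for $h$,

$$\max\{1,X/B\}\le\xi(X)^{-\nu}\le1+X/B,\qquad 1\le m(X)\le6(1+X/B)^2. \tag{3}$$

If $Y\le X\le2Y$, then $\xi(X)^{-\nu}\le3\xi(Y)^{-\nu}$, and hence

$$m(X)\le54\,m(Y). \tag{4}$$

Every coordinate $X\in\{X_j,Y_j\}$ satisfies

$$\dot X=m(X)G_X,\qquad\int_t^\infty G_X\le B\,\xi(X(t)). \tag{5}$$

The inequality holds because $B\xi(X)$ is positive and has derivative $-G_X$.

**Margins.** Let

$$V_j=KS_j+X_j+2Y_j,\qquad U_j=KS_j+36Y_{j-1}.$$

In group $j$, the clamps have margins $V_j$ and $V_j+\Delta_j$. The triggers have margins $U_j$ and $U_j+36\Delta_{j-1}$, and the seed has margin $V_j+2X_j$. Terms with index $k+1$ are omitted throughout.

**Asymmetry.** We measure the asymmetry of pair $j$ by

$$Z_j=B\big(\xi(Y_j)-\xi(X_j)\big)=\int_{Y_j}^{X_j}\frac{ds}{m(s)}.$$

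Its derivative is $G_{X_j}-G_{Y_j}$, that is,

$$\dot Z_j=-F_j+\sigma\varphi(V_j+2X_j), \tag{6}$$

where

$$F_j=\varphi(V_j)-\varphi(V_j+\Delta_j)+36\big[\varphi(U_{j+1})-\varphi(U_{j+1}+36\Delta_j)\big].$$

Without seeds, the data are invariant under exchanging $a_j$ and $b_j$, which justifies the ordering in Theorem 6. So $Z_j(0)\ge0$ in both settings. We can write $F_j=\kappa_jZ_j$ with $\kappa_j\ge0$ locally bounded, taking $\kappa_j=0$ where $Z_j=0$. Hence $Z_j\ge0$ and $X_j\ge Y_j$ at all times.

Put $P_j=e^{-V_j}+e^{-U_{j+1}}$. The monotonicity of $m$ and (2) give

$$m(Y_j)Z_j\le\Delta_j\le m(X_j)Z_j,\qquad c\min\{\Delta_j,1\}P_j\le F_j\le C\Delta_jP_j. \tag{7}$$

Since $\dot X_j\ge G_{X_j}\ge K\varphi(V_j)$, the seed term obeys

$$\varphi(V_j+2X_j)\le\frac4Ke^{-2X_j}\dot X_j. \tag{8}$$

When $\sigma=1$, integrating (8) gives $Z_j\le\min\{2/K,\,4X_j/K\}$. When $\sigma=0$, $Z_j$ is nonincreasing, $\theta(0)\le\eta$, and $B\le Y_j(0)<X_j(0)\le2B$. In both cases,

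$$Z_j\le\eta B\quad\text{at all times.} \tag{9}$$

## C Auxiliary lemmas

We use the clock $\tau=\log(1+t)$. The first lemma says that all pairs grow at comparable rates.

**Lemma 8.** *For all $j$ and $t$, we have $S_j\ge\tau/(K+2)$ and $X_j\le2\tau/K+2B$. If $\tau\ge2KB$, then*

$$\frac\tau{3K}\le X_j\le\frac{3\tau}K\quad\text{for all }j,\qquad\text{and}\qquad\tilde\gamma\asymp\tau. \tag{10}$$

*If $\tau\le2KB$, then $\tilde\gamma\le CB$.*

*Proof.* We have $\dot S_j\ge2K\varphi(V_j)\ge e^{-(K+2)S_j}$. Integrating gives $e^{(K+2)S_j}\ge1+t$, which is the first bound.

The second bound holds at $t=0$. Suppose it holds with equality at some time. The examples of group $j$ then have margins at least $KX_j\ge\tau+X_j$. The only other example that involves $a_j$ has margin

$$KS_{j+1}+36X_j\ge\tau-2\tau/K+36X_j\ge\tau+X_j.$$

Using $dt=e^\tau d\tau$, (3) and $X_j\ge2B$, we get

$$\frac{dX_j}{d\tau}\le C(1+X_j)^2e^{-X_j}<\frac2K.$$

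So the bound is never crossed.

The estimates on $X_j$ in (10) follow, since $X_j\ge S_j/2$. For $\tau\ge2KB$, all margins lie in $[\tau/2,7\tau]$, so $\tilde\gamma\asymp\tau$ by (2). For $\tau\le2KB$, all margins are at most $CB$. ∎

Let $T_j$ be the first time $t>0$ at which $X_j=2Y_j$, with $T_j=\infty$ if there is none. We call it the *breaking time* of pair $j$.

If $0<X_j\le6B$, then (3) and (7) give $\Delta_j\le294Z_j<X_j/2$. The last step uses $Z_j\le4X_j/K$ when $\sigma=1$, and $Z_j\le\eta B\le\eta X_j$ when $\sigma=0$. Therefore $X_j<2Y_j$ on $(0,T_j)$. If $T_j$ is finite, then $X_j(T_j)>6B$, so (10) holds from $T_j$ onward.

The next lemma shows that a broken pair stays broken. Write $H_j=\sup_tY_j(t)$, so that $H_0=0$.

**Lemma 9.** *If $T_j<\infty$, then*

$$H_j\asymp Y_j(T_j)\asymp B\big(B/Z_j(T_j)\big)^\nu.$$

*Proof.* Let $Y=Y_j(T_j)>3B$ and $\xi_0=\xi(Y)$. By (3),

$$Y/B\le\xi_0^{-\nu}\le4Y/(3B),\qquad\xi(2Y)^{-\nu}\ge2Y/B.$$

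Hence $\xi(2Y)\le(2/3)^{1/3}\xi_0\le8\xi_0/9$, and so

$$B\xi_0/9\le Z_j(T_j)\le B\xi_0.$$

This proves the second equivalence.

At time $T_j$, (10) gives $X_{j+1}\ge2Y/9$. Thus $\xi(X_{j+1})^{-\nu}\ge\xi_0^{-\nu}/6$, and $\xi(X_{j+1})\le6\xi_0$. At all times,

$$F_j\le\varphi(V_j)+36\varphi(U_{j+1})\le\big(G_{Y_j}+36\,G_{X_{j+1}}\big)/K.$$

By (5),

$$\int_{T_j}^\infty F_j\le\frac{217}KB\xi_0\le\frac{B\xi_0}{18}.$$

So for every $t\ge T_j$ we have $\xi(Y_j(t))\ge Z_j(t)/B\ge\xi_0/18$. By (3), $Y_j(t)\le18^3\cdot4Y/3$. ∎

We now bound the breaking time from above.

**Lemma 10.** *Every $T_j$ is finite. If $\sigma=1$, then $Z_j(T_j)\ge c\,e^{-CH_{j-1}}$.*

*Proof.* We use induction on $j$. Put $H=H_{j-1}$. For $j=1$ we have $H=0$. For $j\ge2$, the induction hypothesis and Lemma 9 give $3B\le H<\infty$. We claim that

$$\int_0^{T_j}\kappa_j\,dt\le C(1+H). \tag{11}$$

By (7), $\kappa_j\le Cm(X_j)P_j$. We split the integral at $\tau_1=144KH$.

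For the first part, $P_j\le CG_{Y_j}$ and (4) give $\kappa_j\le C\dot Y_j$ on $[0,T_j)$. By Lemma 8, the times with $\tau\le\tau_1$ contribute at most $C(H+B)\le C'H$ when $j\ge2$. They contribute nothing when $j=1$.

For the second part, $\dot S_j\ge2K\varphi(U_j)\ge e^{-KS_j-36H}$. So at all times

$$KS_j\ge\tau-36H. \tag{12}$$

For $\tau\ge\tau_1$, this gives $V_j\ge(K+1)S_j\ge\tau+\tau/(2K)$. Before $T_j$ we also have $Y_j\ge S_j/3$, so Lemma 8 gives

$$U_{j+1}\ge\frac{K+12}{K+2}\,\tau\ge\tau+\frac\tau{2K}.$$

Finally, $m(X_j)\le6(3+\tau)^2$. The second part is therefore at most $C\int_0^\infty(3+\tau)^2e^{-\tau/(2K)}d\tau$, which proves (11).

Variation of constants in (6) now yields, for finite $t\le T_j$,

$$Z_j(t)\ge e^{-C(1+H)}\Big(Z_j(0)+\sigma\int_0^t\varphi(V_j+2X_j)\Big).$$

If $\sigma=0$, the bracket equals $Z_j(0)>0$. If $\sigma=1$, consider the initial period during which $X_j\le1$. It ends before $T_j$, and throughout it $\dot X_j\le C$ and $\varphi(V_j+2X_j)\ge c$. It therefore lasts at least $1/C$, and afterwards the bracket is at least a positive constant.

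If $T_j$ were infinite, we would have $Y_j\ge S_j/3\to\infty$, and so $Z_j\le B\xi(Y_j)\to0$. This contradicts the lower bound on $Z_j$. Hence $T_j$ is finite, and taking $t=T_j$ completes the proof. ∎

The last lemma is the source of the tower.

**Lemma 11.** *For $j\ge2$, we have $T_j>T_{j-1}$ and $H_j\ge cB^2e^{cH_{j-1}}$.*

*Proof.* Let $t^*=\min\{T_{j-1},T_j\}$ and $X^*=X_j(t^*)$. By Lemma 9 and (9), a pair that breaks at $t^*$ has weights at least $cB/\eta$ at that time. By (10), $X^*\ge24B$ when $\eta$ is small.

*The clamps dominate.* Consider the times $t\le t^*$ at which $X_j\ge6B$. At these times (10) holds, and $Y_{j-1}\ge S_{j-1}/3\ge\tau/(4K)$. Therefore

$$36Y_{j-1}\ge9\tau/K\ge X_j+2Y_j,$$

which says that $U_j\ge V_j$. Every example of group $j$ thus has margin at least $V_j$, and $G_{X_j}\le CP_j$.

Regard $Z=Z_j$ as a function of $X=X_j$. Divide (6) by $\dot X=m(X)G_X$ and apply (4), (7) and (8). For some absolute $c_0\in(0,1)$, this gives

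$$\frac{dZ}{dX}\le-c_0\min\{Z,\mu(X)\}+e^{-2X}\quad\text{on }[6B,X^*],\qquad\mu(X)=(1+X/B)^{-2}. \tag{13}$$

*The asymmetry decays exponentially.* There is a point $\bar X\in[6B,12B]$ with $Z(\bar X)\le\mu(\bar X)$. Otherwise $Z$ would fall on this interval by at least $6c_0B/169-1>\eta B$, contrary to (9).

For $X\ge\bar X$, define

$$\Psi(X)=\mu(\bar X)\,e^{-c_0(X-\bar X)/2}.$$

Since $(\log\mu)'\ge-2/B\ge-c_0/2$, we have $\Psi\le\mu$. Also $\Psi\ge e^{-X}/169$, so $e^{-2X}<c_0\Psi/2$ for large $B$. At any point where $Z=\Psi$, inequality (13) then gives $Z'<\Psi'$. Thus $Z\le\Psi$ on $[\bar X,X^*]$. As $X^*\ge2\bar X$, we conclude that

$$Z_j(t^*)\le e^{-c_0X^*/4}.$$

*The asymmetry cannot recover.* By (8), the seed adds at most $e^{-2X^*}$ to $Z_j$ after time $t^*$. Hence $Z_j(T_j)\le2e^{-c_0X^*/4}$, and Lemma 9 gives

$$Y_j(T_j)\ge cB^2e^{c_0X^*/4}.$$

For large $B$ the right side exceeds $X^*$, so $T_j>t^*$ and $t^*=T_{j-1}$. Finally, $X^*\ge X_{j-1}(T_{j-1})/9\ge cH_{j-1}$ by (10) and Lemma 9. ∎

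## D Proofs for $D>2$

### D.1 Proof of Theorems 4 and 6

Lemma 8 gives $\mathcal L\to0$. Define $A_j=\tilde\gamma(T_j)$. By (10) and Lemma 9, $A_j\asymp H_j$.

**The accuracies.** For large $B$, Lemma 11 gives $A_{j+1}>A_j$ and $A_{j+1}\ge e^{c_1A_j}$, with $c_1\in(0,1)$ absolute. Also $A_1\ge cB$. Put $L_j=c_1A_j/2$. For large $\Lambda$ we have $L_1\ge\max\{\alpha^D,\log(2/c_1)\}$, and then

$$L_{j+1}\ge\tfrac{c_1}2e^{2L_j}\ge e^{L_j}.$$

Therefore $A_j\ge L_j\ge\exp^{(j-1)}(\alpha^D)$.

Now let $\sigma=1$. Since $c\le Z_1(T_1)\le1$, Lemma 9 gives $A_1\asymp B^{1+\nu}$, where $1+\nu=(2D-2)/(D-2)$. Lemmas 9 and 10 give

$$H_{j+1}\le CB^4e^{CH_j}\le e^{C'H_j},$$

because $H_j\ge3B$. With $\Lambda$ now fixed, this proves Theorem 4(a).

**The weights.** The first claim of (b) follows from the definition of $T_j$. If $\tilde\gamma$ exceeds a large multiple of $B$, Lemma 8 gives $X_j\asymp\tilde\gamma$. Before $T_j$ we have $Y_j\asymp X_j$. After $T_j$ we have $Y_j(T_j)\le Y_j\le H_j$, and both ends are of order $A_j$.

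**The limit.** Each $Y_j$ is bounded, so (12) gives $\liminf KX_j/\tau\ge1$. Fix $\delta\in(0,1)$. Whenever $KX_j\ge(1+\delta)\tau$, the margin estimates in the proof of Lemma 8 show that every example involving $a_j$ has margin at least $\tau+\delta\tau/K$. At such times,

$$\frac{dX_j}{d\tau}\le C(3+\tau)^2e^{-\delta\tau/K}.$$

The right side is integrable, so $KX_j\le(1+\delta)\tau+O_\delta(1)$. Hence $KX_j/\tau\to1$ for every $j$, which proves (c). ∎

### D.2 Proof of Corollary 5

**(a)** This argument does not use the seeds, so it also covers Theorem 6. Let $p=2/D\le2/3$. Suppose $w$ has unnormalized margin $\Lambda q>0$. The clamps give $|w_{2j-1}|+|w_{2j}|\ge q/(K+2)$ for every $j$. Therefore

$$\gamma_p^\star\le\Lambda(K+2)k^{-1/p},\qquad\text{while}\qquad\gamma_p(a_1+\dots+a_k)=\Lambda Kk^{-1/p}.$$

Since $K/(K+2)>0.999$, the first claim follows.

If $0<y\le x\le2y$, then by concavity

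$$x^p+y^p\ge\big((1/3)^{2/3}+(2/3)^{2/3}\big)(x+y)^p\ge1.24\,(x+y)^p.$$

Up to accuracy $A_{\lceil k/2\rceil}$, at least half of the pairs have this form. Hence $\|w\|_p^p\ge1.12\,k\,(q/(K+2))^p$, and

$$\frac{\gamma_p(w)}{\gamma_p^\star}\le1.12^{-3/2}\,\frac{K+2}K<0.85.$$

**(b)** Let $\hat w$ be a limit point of $w(T_j)/\|w(T_j)\|$. By (10),

$$\hat w_{2j-1}=2\hat w_{2j}>0,\qquad\hat w_{2j+1}\ge\tfrac29\hat w_{2j}.$$

Stationarity would give a nonnegative combination $g$ of the data with $g_i=\hat w_i^{-1/\nu}$ on the support of $\hat w$. Each data point, and hence $g$, satisfies

$$g_{2j}-g_{2j-1}\le(g_{2j}+36g_{2j+1})/K.$$

Dividing by $g_{2j}$ gives $1-2^{-1/\nu}\le163/K<0.05$. But $1-2^{-1/\nu}\ge1-2^{-1/3}>0.2$, a contradiction. ∎

## E Proof for $D=2$

We prove Proposition 7. Absorb the labels into the $x_n$. Let $p$ be the probability vector with $p_n\propto e^{-\langle w,x_n\rangle}$, and put $g=\sum_np_nx_n$. In the time $s$ defined by $ds=4\mathcal L\,dt$, we have $u_\pm^2=\alpha^2e^{\pm\theta}$, where $\theta'=g$ and $\theta(0)=0$. Let

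$$W=\|u\|^2=2\alpha^2\sum_i\cosh\theta_i\ge\|w\|_1,\qquad\Phi=\tilde\gamma/W\le R.$$

Pairing $\theta'=g$ with an $\ell_1$ max-margin solution gives $\|\theta\|_\infty\ge\gamma_1^\star s$. Also $\|\theta\|_\infty\le Rs$. Therefore

$$\alpha^2e^{\gamma_1^\star s}\le W\le2d\alpha^2e^{Rs}.$$

Next, $W'=\langle g,w\rangle=\tilde\gamma-\log N+\operatorname{Ent}(p)$, where the entropy lies in $[0,\log N]$. By Cauchy–Schwarz,

$$\tilde\gamma'=2\alpha^2\sum_ig_i^2\cosh\theta_i\ge\langle g,w\rangle^2/W.$$

Since $|\langle g,w\rangle|\le RW$, it follows that

$$\Phi'\ge\frac{\langle g,w\rangle\big(\langle g,w\rangle-\tilde\gamma\big)}{W^2}\ge-\frac{R\log N}{\alpha^2}e^{-\gamma_1^\star s}.$$

We also have $(\log W)'\le\Phi$. Integrating the last display twice gives

$$\gamma_1^\star s-\log(2d)\le\log\frac{W(s)}{W(0)}\le\int_0^s\Phi\le s\,\Phi(s)+\frac{R\log N}{(\alpha\gamma_1^\star)^2}.$$

So $\Phi(s)\ge\gamma_1^\star-E/s$. From $\tilde\gamma\le RW$ we get $Rs\ge\log\big(\tilde\gamma/(2dR\alpha^2)\big)$. Finally,

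$$\gamma_1(w)\ge\frac{\tilde\gamma-\log N}W\ge\Phi-\frac{R\log N}{\tilde\gamma}.$$

These three bounds together give the claim. ∎

## F Proof for General Homogeneous Networks

We prove Theorem 3. In this appendix, constants depend on the $f_n$ and on $u_0$, but not on $\alpha$ or on the trajectory. We use three standard facts.

1. The real exponential field is o-minimal [Wilkie, 1996]. In an o-minimal expansion of the real field, definable families of nonempty sets have definable selections. Each member of a definable family of functions of one variable is $C^1$ and monotone on the pieces of a partition whose size is bounded over the family [van den Dries, 1998].
2. If $f$ is locally Lipschitz and semialgebraic, and $v$ is an absolutely continuous curve, then almost everywhere $(f\circ v)'=\langle g,v'\rangle$ for all $g\in\partial f(v)$ [Davis et al., 2020].
3. Homogeneity gives $\partial f_n(r\vartheta)=r^{D-1}\partial f_n(\vartheta)$, and $\langle g,\vartheta\rangle=Df_n(\vartheta)$ for all $g\in\partial f_n(\vartheta)$ [Lyu and Li, 2020].

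**Finitely many KKT values.** The set of KKT values is semialgebraic. If it were infinite, there would be a $C^1$ curve $\vartheta(v)$ of KKT directions with $\gamma(\vartheta(v))=v$ and a constant set of active indices. By Fact 2, for almost every $v$ we would have $\langle g_n,\vartheta'\rangle=1$ for all active $n$ and all $g_n\in\partial f_n(\vartheta)$. This gives $0=\langle\vartheta,\vartheta'\rangle=\sum_n\lambda_n$, which is impossible. Denote the KKT values by $v_1<\dots<v_M$.

**The kernel regime.** Put $\bar u=u/\alpha$ and $s=\tilde\gamma/\alpha^D$, so that $s=0$ initially. Near $u_0$, the velocity of $\bar u$ is $\alpha^{D-2}\mathcal L\,g$, where $g$ is a convex combination of the $\nabla f_n(\bar u)$. Moreover, $ds=\|g\|\,\|d\bar u\|$. Pairing $g$ with $h^\star$ shows that $\|g\|\ge1/\|h^\star\|-o(1)$ as $\bar u\to u_0$.

Hence there is $s_0>0$, independent of $\alpha$, such that the trajectory reaches $s=s_0$ while staying within $\|u_0\|/2$ of $u_0$. Its length up to level $s\le s_0$ is at most $(\|h^\star\|+o(1))s$, where $o(1)\to0$ as $s\to0$, uniformly in $\alpha$.

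Since $f_n(\bar u)\ge s-\alpha^{-D}\log N$, the vector $h=(\bar u-u_0)/s$ satisfies

$$\|h\|\le\|h^\star\|+o(1),\qquad\langle\nabla f_n(u_0),h\rangle\ge1-\frac{\log N}{\tilde\gamma}-o(1).$$

Compactness and the uniqueness of $h^\star$ give (a).

**A monotone margin.** Write $u=r\vartheta$ with $\|\vartheta\|=1$, and let $z=r^{-D/2}$. Following Lyu and Li, consider

$$\Gamma(z,\vartheta)=-z^2\log\sum_ne^{-f_n(\vartheta)/z^2}=\frac{\tilde\gamma-\log N}{r^D}.$$

It satisfies $\gamma(\vartheta)-z^2\log N\le\Gamma\le\gamma(\vartheta)$. For large $\alpha$, at $s=s_0$ we have $\Gamma\ge\Gamma_0$ for a constant $\Gamma_0>0$, and $z=z_0\le C\alpha^{-D/2}\le1$.

Let $p_n\propto e^{-f_n(\vartheta)/z^2}$ be a probability vector, and put $\mathcal G(z,\vartheta)=\sum_np_n\partial f_n(\vartheta)$. Write $g_\perp$ for the component of $g$ orthogonal to $\vartheta$. Direct differentiation gives

$$\partial_z\Gamma=-2z\operatorname{Ent}(p)\in[-2z\log N,\,0].$$

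The flow is $\dot u=\mathcal L\,r^{D-1}g$ with $g\in\mathcal G$, and Fact 3 gives $D\Gamma\le\langle g,\vartheta\rangle\le C$. While $\Gamma>0$, we may therefore use $\rho=\log r$ as time. Almost everywhere,

$$\frac{d\vartheta}{d\rho}=\frac{g_\perp}{\langle g,\vartheta\rangle},\qquad\frac{d\Gamma}{d\rho}\ge\|g_\perp\|\,\Big\|\frac{d\vartheta}{d\rho}\Big\|\ge c\|g_\perp\|^2. \tag{14}$$

So from $s_0$ onward, $\Gamma$ is nondecreasing and lies in $[\Gamma_0,C]$. Also $r\to\infty$, since otherwise $\dot r$ would be bounded away from zero. It follows that $\tilde\gamma\asymp e^{D\rho}\to\infty$.

**A uniform length bound.** We adapt the argument of Kurdyka [1998] and D'Acunto and Kurdyka [2005], treating $z$ as an additional variable. Define

$$\omega(v)=\inf\big\{\|g_\perp\|:\ 0<z\le1,\ \|\vartheta\|=1,\ \Gamma(z,\vartheta)=v,\ g\in\mathcal G(z,\vartheta),\ \|g_\perp\|\ge z\big\},$$

with $\inf\emptyset=\infty$. We claim that $\int dv/\omega(v)<\infty$.

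For $\varepsilon>0$ and $\omega(v)<\infty$, select an admissible triple $(z,\vartheta,g)$ with $\|g_\perp\|\le\omega(v)+\varepsilon$, definably in $(v,\varepsilon)$. By Fact 1, the bounded curve $v\mapsto(z,\vartheta)$ is piecewise $C^1$, and the total length of its pieces is bounded independently of $\varepsilon$. Differentiating $\Gamma=v$ gives, almost everywhere,

$$1\le2z\log N\,|z'|+\|g_\perp\|\,\|\vartheta'\|\le(\omega(v)+\varepsilon)\big(2\log N\,|z'|+\|\vartheta'\|\big).$$

Thus $\int dv/(\omega+\varepsilon)\le C$, and monotone convergence proves the claim.

Along the trajectory, either $\|g_\perp\|<z$ or $\|g_\perp\|\ge\omega(\Gamma)$. In the first case $\|d\vartheta/d\rho\|\le Cz$, and $\int z\,d\rho\le2z_0/D$. In the second case we use (14) and change variables to $\Gamma$. On any period after $s_0$ during which $\Gamma$ stays in an interval $I$, we obtain

$$\operatorname{length}(\vartheta)\le Cz_0+\int_I\frac{dv}{\omega(v)}. \tag{15}$$

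Together with the length bound for $s\le s_0$, this proves (c).

**The plateaus.** Choose $\varepsilon>0$ so small that the intervals $I_i=[v_i-\varepsilon,v_i+\varepsilon]$ are disjoint and $\int_{I_i}dv/\omega\le\delta/4$ for each $i$.

There is $\kappa>0$ with the following property. Suppose $\Gamma\ge\Gamma_0$, $z\le\kappa$, and some $g\in\mathcal G(z,\vartheta)$ has $\|g_\perp\|\le\kappa$. Then $\Gamma\in\bigcup_iI_i$, and $\vartheta$ is within $\delta/2$ of a KKT direction. To see this, take a sequence with $z\to0$ and $g_\perp\to0$, and pass to a subsequence on which $\vartheta$, $p$ and the subgradients converge. The limit of $p$ is supported on the active indices, and each $\partial f_n$ has a closed graph. So the limit of $\vartheta$ is a KKT direction, and $\Gamma$ converges to its margin.

Take $\alpha$ large enough that $z_0\le\kappa$ and $Cz_0\le\delta/4$. Let plateau $i$ be the smallest interval containing all times after $s_0$ at which $\|g_\perp\|\le\kappa$ and $\Gamma\in I_i$. It may be empty. By monotonicity, $\Gamma\in I_i$ throughout the plateau. By (15), $\vartheta$ moves by at most $\delta/2$ there, so it stays within $\delta$ of one KKT direction.

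Off the plateaus, (14) gives $d\Gamma/d\rho\ge c\kappa^2$. These periods therefore have total $\rho$-length at most $C/\kappa^2$. In particular, the last plateau is unbounded, and there are at most $M$ transitions. Since $\tilde\gamma\asymp e^{D\rho}$, each transition multiplies $\tilde\gamma$ by a bounded factor. Including the range $c_\delta\alpha^D\le\tilde\gamma\le s_0\alpha^D$ in the first transition proves (b). ∎
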